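# Multi-Temperature Annealing with Monotone Clique Temperatures: An Exact Worst-Case Cooling Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Gibbs sampler on a finite Markov Random Field when each clique has its own nonincreasing temperature. The ratios of the temperatures may oscillate forever. Suppose that the temperatures are at least of order $1/\log k$ and that a small margin separates the global minima from the other configurations. Suppose also that the tempered energy at step $k$ has at most $r$ non-optimal wells, of depth at most $h_k$, where $h_k-\log k$ is nondecreasing. We prove that all such algorithms converge to the global minima if and only if

$$\sum_k (k\log\log k)^{r-1}e^{-rh_k}=\infty .$$

For $r=1$ this is Hajek's series. For $r\ge2$, Hajek's condition is not sufficient, even if all temperature ratios tend to 1. We also give a sufficient condition that needs no logarithmic bound on the schedule, and we show that a margin logarithmic in the inverse temperatures suffices, with an optimal constant. These results sharpen the annealing theorem of Kato, Berthod and Zerubia.

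**Key Words:** Markov Random Fields, Gibbs sampler, multi-temperature annealing, cooling schedules, inhomogeneous Markov chains.

## 1 Introduction

Simulated annealing is a standard way to minimize the energy of a Markov Random Field (MRF). Geman and Geman [4] proved its convergence under slow logarithmic cooling. Hajek [5] found the exact condition for the Metropolis chain with one temperature, and Holley and Stroock [7] related the optimal cooling rate to the spectral gap.

This paper concerns Multi-Temperature Annealing (MTA), introduced by Kato, Berthod and Zerubia [8], in which each clique is cooled separately. Their theorem uses a cooling constant of the Geman type and confines the temperature ratios to a fixed window. If the ratios are constant, MTA is ordinary annealing of a reweighted energy. Otherwise the landscape changes shape during the run, and the one-temperature theory does not apply.

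Several authors have studied changing landscapes. Frigerio and Grillo [3], Löwe [9], Del Moral and Miclo [2], and Robini and Reissman [13] give sufficient conditions when the energy converges or varies at a controlled speed. Saloff-Coste and Zúñiga [14] and Moumeni [11] bound merging times under stability or monotonicity assumptions on the invariant measures. He et al. [6] bound the error made in tracking a path of distributions by an action functional. To our knowledge, no exact cooling condition was known when the only regularity assumed in time is that each temperature decreases.

After the definitions (Section 2), we state such a condition in Section 3, for logarithmically bounded schedules with a margin. It is exact for the class of all models with a given number of wells and a given bound on their depth. It is not claimed to be necessary for each individual schedule. Section 4 derives an explicit schedule for the hierarchical model of [8]. Section 5 constructs the examples that prove optimality. The convergence proofs are in Appendix A.

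## 2 Markov Random Fields and Annealing

### 2.1 The Relaxation Scheme

Let $\mathcal S$ be a set of $N$ sites, $\Lambda$ a finite set of labels, $\Omega=\Lambda^{\mathcal S}$ and $n=|\Omega|$. The energy $U=\sum_C V_C$ is a nonconstant sum of clique potentials. We write $\Omega_{opt}$ for its set of minimizers and $\pi_0$ for the uniform law on that set.

Throughout, each temperature $T(k,C)>0$ is nonincreasing in $k$. Put

$$\beta_C(k)=\frac1{T(k,C)},\qquad |\beta(k)|=\sum_C\beta_C(k),\qquad E_k=\sum_C\beta_C(k)V_C,\qquad w_k=e^{-E_k}.$$

At step $k\ge1$, the label of a prescribed site is redrawn from its conditional law under $\pi_k\propto w_k$. As in [8], we assume that any $\kappa$ consecutive steps visit every site, for some fixed $\kappa$. This defines a chain $X(k)$ with transition matrices $P_k$, and we write $P_{j,k}=P_{j+1}\cdots P_k$.

The annealing *converges* if $P(X(k)\in\Omega_{opt})\to1$ for every initial configuration.

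### 2.2 Wells and Margin

A *path* is a sequence of configurations in which consecutive terms differ at no more than one site. Let $H_k(x,y)$ be the minimum, over paths from $x$ to $y$, of the largest value of $E_k$ on the path. Order $\Omega$ by increasing $E_k$, breaking ties by a fixed enumeration, and call this order $\prec_k$.

**Definition 2.1 (Depth)** The depth of $x$ is

$$d_k(x)=\min_{y\prec_k x}H_k(x,y)-E_k(x),$$

with $d_k(x)=\infty$ for the first configuration. We call $x$ a *well* if $d_k(x)>0$.

Every well is a local minimum of $E_k$.

**Definition 2.2 (Margin condition)** The margin condition holds if, for every $x\notin\Omega_{opt}$, the sequence

$$\gamma_k(x)=\exp\Big(\max_{y\in\Omega_{opt}}E_k(y)-E_k(x)\Big)$$

tends to 0 and satisfies $\sum_k|\gamma_k(x)-\gamma_{k-1}(x)|<\infty$.

The condition can be checked on the gap $g_k=\min_{\Omega\setminus\Omega_{opt}}E_k-\max_{\Omega_{opt}}E_k$.

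**Proposition 2.1** *The margin condition holds if $|\beta(k)|\to\infty$ and, for some $\varepsilon>0$ and all large $k$,*

$$g_k\ge(1+\varepsilon)\log|\beta(k)|.\tag{1}$$

**Proof:** Put $\tau_k=|\beta(k)|$ and $K=2\max_C\|V_C\|_\infty$. By monotonicity, $|\log\gamma_k(x)-\log\gamma_{k-1}(x)|\le K(\tau_k-\tau_{k-1})$. For large $k$ we have $\gamma_k(x)\le\tau_k^{-1-\varepsilon}$, hence

$$|\gamma_k(x)-\gamma_{k-1}(x)|\le\tau_{k-1}^{-1-\varepsilon}\min\{1,K(\tau_k-\tau_{k-1})\}.$$

The indices with $j\le\tau_{k-1}<j+1$ contribute at most $(K+1)j^{-1-\varepsilon}$, which is summable in $j$. **Q.E.D.**

## 3 Convergence Study

### 3.1 Earlier Conditions

With one temperature $T_k\downarrow0$, the deepest non-optimal well has depth $h_k=d^*/T_k$ for a constant $d^*$. Hajek's necessary and sufficient condition for the Metropolis chain [5] is then $\sum_ke^{-h_k}=\infty$.

For several temperatures, let $T_k^{inf}$ and $T_k^{sup}$ be the lowest and highest ones at step $k$. The corrected Theorem 5.5 of [8] assumes that they tend to 0 and that

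$$T_k^{inf}\ge\frac{N\Sigma_\Delta^+}{\log k}\ \text{ for large }k,\qquad \frac{T_k^{sup}}{T_k^{inf}}\le1+R.\tag{2}$$

Here $\Sigma_\Delta^+$ is a constant no smaller than $\Delta=\max U-\min U$. To define $R$, put $S(x,y)=\sum_C(V_C(y)-V_C(x))_+$. Then $R$ is the minimum of $(U(x)-U(y))/S(x,y)$ over $x\notin\Omega_{opt}$ and $y\in\Omega_{opt}$, with $R=\infty$ if all these $S(x,y)$ vanish.

### 3.2 Multi-Temperature Annealing

Our first theorem places no a priori bound on the speed of cooling.

**Theorem 3.1 (Product criterion)** *Let $T(k,C)$ be nonincreasing temperatures for which*

1. *the margin condition holds;*
2. *there are non-overlapping intervals $[a_j,a_j+\ell_j]$ with $\ell_j\to\infty$ and $\sup_j\big(|\beta(a_j+\ell_j)|-|\beta(a_j)|\big)<\infty$, such that*

$$\sum_j\ \prod_{x\notin\Omega_{opt}}\min\big\{1,\ \ell_je^{-d_{a_j}(x)}\big\}=\infty.\tag{3}$$

*Then the annealing converges.*

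The first condition keeps the minimizers of $U$ below all other configurations. In the second, each factor is roughly the chance of leaving one well during one interval. The product allows for the chain having to pass through every well.

Our main result is the following.

**Theorem 3.2 (Exact cooling condition)** *Fix an integer $r\ge1$ and a sequence $h_k$ such that $h_k-\log k$ is eventually nondecreasing. Consider all MRFs, visiting orders and nonincreasing temperatures as in Section 2.1 for which*

1. *the margin condition holds;*
2. *$|\beta(k)|=O(\log k)$;*
3. *for large $k$, $E_k$ has at most $r$ wells outside $\Omega_{opt}$, each of depth at most $h_k$.*

*(a) All of these annealing algorithms converge if*

$$\sum_{k\ge3}(k\log\log k)^{r-1}e^{-rh_k}=\infty.\tag{4}$$

*(b) If the series is finite, one of them does not converge. It can be chosen with four sites, a periodic scan, a unique global minimum, and $T_k^{sup}/T_k^{inf}\to1$.*

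For the limit law, let $x^*$ be the first element of $\Omega_{opt}$ in the fixed enumeration.

**Theorem 3.3 (Uniform limit)** *Suppose that each $E_k$ is constant on $\Omega_{opt}$. Assume the hypotheses of Theorem 3.1 with the product taken over all $x\ne x^*$, or those of Theorem 3.2(a) with condition 3 applied to all wells other than $x^*$. Then the law of $X(k)$ tends to $\pi_0$ for every initial configuration.*

**Remarks:**

1. The choice $h_k=\log k+\text{const}$ satisfies (4) for every $r$. Thus Hajek's leading constant remains valid for the schedules of Theorem 3.2, but the next term changes. If
$$h_k=\log k+\theta\log\log k+\theta'\log\log\log k,\qquad\theta>0,$$
then (4) holds exactly when $\theta<1/r$, or $\theta=1/r$ and $\theta'\le1$. Taking $\theta=1$, $\theta'=0$ and $r\ge2$ gives a failure of convergence although $\sum_ke^{-h_k}=\infty$.

2. Theorem 3.2 covers the hypotheses of [8] when $N\ge2$ and $R$ is replaced in (2) by any $R'<R$. Put $\underline\beta=1/T_k^{sup}$ and $\bar\beta=1/T_k^{inf}$. For $x\notin\Omega_{opt}$, $y\in\Omega_{opt}$ and $u=U(x)-U(y)$,
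$$\underline\beta u-(\bar\beta-\underline\beta)S(x,y)\le E_k(x)-E_k(y)\le\bar\beta u+(\bar\beta-\underline\beta)S(x,y).$$
The lower bound gives $g_k\ge c|\beta(k)|$ with $c>0$, far more than (1) requires. The upper bound shows that the relevant depths are at most $2\bar\beta\Delta\le(2/N)\log k$. If $R=\infty$, no window is needed, because $\gamma_k(x)$ then decreases to 0.

3. Neither the strict inequality $R'<R$ nor the constancy assumption in Theorem 3.3 can be dropped, so the statement in [8] also needs these qualifications. Take two binary sites with $V_1=\alpha x_1$, $V_2=-x_2$ and $V_{12}=3\cdot\mathbf 1_{x_1\ne x_2}$. Cool slowly with $\beta_1=\beta_{12}$ and $\beta_2=(1+\varepsilon)\beta_1$. This is ordinary annealing of $U-\varepsilon x_2$, so by [4] the limit is uniform on the minimizers of that function. For $\alpha=2$ and $\varepsilon=R=1$, the limit charges the non-optimal point $(1,1)$. For $\alpha=1$ and small $\varepsilon>0$, it charges only one of the two minimizers of $U$.

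## 4 Application to the Hierarchical Model

Depths can be bounded by the usual cut-width argument (see [1]). Number the sites, and let $\mathcal C_i$ be the set of cliques that meet both the first $i$ sites and the remaining ones. Write $\operatorname{osc}$ for maximum minus minimum.

**Corollary 4.1** *Under conditions 1 and 2 of Theorem 3.2, the annealing converges if*

$$2\max_i\sum_{C\in\mathcal C_i}\frac{\operatorname{osc}V_C}{T(k,C)}\le\log k+O(1).$$

**Proof:** Let $y$ be the first configuration for $\prec_k$, and let $x\ne y$. Let $z_i$ agree with $y$ on the first $i$ sites and with $x$ elsewhere. Define $z_i'$ with $x$ and $y$ exchanged. Then

$$E_k(z_i)+E_k(z_i')\le E_k(x)+E_k(y)+2\sum_{C\in\mathcal C_i}\beta_C(k)\operatorname{osc}V_C .$$

Since $E_k(z_i')\ge E_k(y)$, the path $(z_i)$ shows that $d_k(x)\le\log k+O(1)$. Apply Theorem 3.2(a) with $r=n$. **Q.E.D.**

Consider the pyramid of [8] over an $m\times m$ image, with $2\times2$ blocks and first order neighborhoods. Pair potentials within level $i$ take the values $\pm2^iJ_1$ and have temperature $T_i(k)$. Pair potentials between levels take the values $\pm J_2$ and have temperatures at least $T'(k)$.

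Number the sites by the left edge of their block, then by level, then by row. Each cut contains at most $2m/2^i$ pairs of level $i$, and at most $4m/2^i$ pairs between levels $i$ and $i-1$. Under conditions 1 and 2, it therefore suffices that

$$8mJ_1\sum_i\frac1{T_i(k)}+\frac{16mJ_2}{T'(k)}\le\log k$$

for large $k$. The data terms do not appear in this inequality. For comparable temperatures, the cooling constant is $O(\sqrt N\log N)$, in place of $N\Sigma_\Delta^+$ in (2).

## 5 Optimality of the Conditions

Both examples use the ratchet effect known in physics [12]: an oscillating landscape can transport probability in one direction.

### 5.1 A Common Construction

Take four mutually neighboring sites, visited in the order $1,2,3,4,1,\dots$ Let $U_0$ and $F$ be functions of $(x_1,x_2)$. Let $b_k>0$ be nondecreasing, and let $\sigma_k$ be any sequence with $\sigma_0=0$. Write $\sigma_k=\sigma_k^+-\sigma_k^-$, where $\sigma^+_k$ and $\sigma_k^-$ are its cumulative increases and decreases.

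| Clique | Potential | Inverse temperature |
|---|---|---|
| $\{1,2\}$ | $U_0$ | $b_k$ |
| $\{1,2,3\}$ | $F$ | $b_k+\sigma_k^+$ |
| $\{1,2,4\}$ | $-F$ | $b_k+\sigma_k^-$ |
| $\{s\}$, $s=3,4$ | $\mathbf 1_{x_s\ne0}$ | $b_k$ |
| all others | $0$ | $b_k$ |

All temperatures are nonincreasing, and $E_k=b_kU+\sigma_kF$. Sites 3 and 4 do not influence sites 1 and 2.

Let $Y_k$ be the label most recently drawn at site 1 or 2. It is a Markov chain. From $i$, it moves to $j$ with probability proportional to $e^{-E_k(i,j)}$ when site 2 is updated, and to $e^{-E_k(j,i)}$ when site 1 is updated. In both examples the unique minimizer is the zero configuration, so $Y_k\ne0$ implies that $X(k)$ is not optimal.

### 5.2 The Cooling Condition

Put $k_q=2^{2^q}$ and $\psi_q=h_{k_q}-\log k_q$. On $k_q\le k<k_{q+1}$, for large $q$, the sum of $1/k$ is of order $2^q$, $\log\log k$ is of order $q$, and $\psi_q\le h_k-\log k\le\psi_{q+1}$. Hence (4) is equivalent to

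$$\sum_q2^qq^{r-1}e^{-r\psi_q}=\infty.\tag{5}$$

**Proof of Theorem 3.2(b):** Suppose that the series in (5) is finite, so that $\psi_q\to\infty$. Replace $\psi_q$ by $\min\{\psi_q,q\}$, which keeps the series finite. Choose integers $\zeta_q\le q$ tending to infinity so slowly that

$$\sum_q2^q(q\zeta_q)^{r-1}e^{-r\psi_q}<\infty.\tag{6}$$

*The model.* Take $\Lambda=\{0,\dots,r\}$ and define:

- $U_0(0,0)=0$, and $U_0(i,i)=1$ for $i\ge1$;
- $U_0(i,j)=2$ if $j=i-1$ or if $j<i=r$, and $U_0=4$ elsewhere;
- $F(i,i)=F(i,i-1)=-3$ for $1\le i<r$;
- $F(r,j)=1$ for $j\le r-2$, and $F=0$ elsewhere.

*The schedule.* For large $q$ and $k_q\le k<k_{q+1}$, set $b_k=\log k+\psi_q$, so that $b_k\le h_k$. At earlier times keep $b$ constant and $\sigma=0$.

The range $[k_q,k_{q+1})$ consists of $2^q$ blocks $[2^j,2^{j+1})$. Group them into *epochs*, each of between $q\zeta_q$ and $2q\zeta_q$ consecutive blocks. An epoch starting at time $a$ opens with a *reset* of $\lceil e^{b_a-2q}\rceil\le a$ steps, during which $\sigma_k=-q$. For the rest of the epoch, $\sigma_k=q$.

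*The hypotheses.* The variation of $\sigma$ over $[k_q,k_{q+1}]$ is $O(2^q/\zeta_q)$. Thus $\sigma_k^\pm=o(\log k)$, and every inverse temperature is asymptotic to $\log k$. Also $g_k\ge b_k-3q\sim\log k$, so Proposition 2.1 gives the margin condition.

Since $q=o(b_k)$, the only non-optimal wells are $(i,i,0,0)$ for $1\le i\le r$. The path $(i,i),(i,i-1),(i-1,i-1),\dots,(0,0)$ rises by at most $b_k$ above its starting point, except when $i=r\ge2$ during a reset. In that case the path $(r,r),(r,0),(0,0)$ rises by $b_k-q$. So condition 3 holds.

*Outside a reset.* At step $k$, the chain $Y$ moves down by one with probability at most $e^{-b_k}$. It moves down by more than one with probability at most $re^{-b_k-q}$. Over an epoch,

$$Z:=\sum_ke^{-b_k}\le2q\zeta_qe^{-\psi_q}.$$

Going from $r$ to 0 requires $r$ unit downward moves or one longer downward move. This has probability at most $Z^r+rZe^{-q}$.

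*During a reset.* Here $0\le b_k-b_a\le\log2$. From $1\le i<r$, each update of site 1 sends $Y$ to $r$ with probability at least $e^{3q-b_k}/(r+1)$. From any $i\ge1$, each move to a label outside $\{i,r\}$ has probability at most $e^{q-b_k}$. The reset lasts about $e^{b_a-2q}$ steps. So if $Y$ starts the reset at a nonzero label, it avoids 0 and finishes at $r$, except with probability $O(e^{-q})$.

*Conclusion.* There are at most $2^q/(q\zeta_q)$ epochs in $[k_q,k_{q+1})$. Their failure probabilities add up to

$$O\big(2^q(q\zeta_q)^{r-1}e^{-r\psi_q}+2^qe^{-q}\big),$$

which is summable by (6). Choose a reset after which the total is below $1/2$. At its end, $Y=r$ with positive probability. Given this event, $Y$ avoids 0 forever with probability at least $1/2$. **Q.E.D.**

### 5.3 The Margin

The factor $1+\varepsilon$ in (1) cannot be replaced by $1-\varepsilon$, however slowly one cools.

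**Proposition 5.1** *There is an MRF with a unique minimizer and the following property. For any $\varphi(k)\to\infty$, there are temperatures decreasing to 0 such that $|\beta(k)|\le\varphi(k)$ for large $k$, condition 2 of Theorem 3.1 holds, and $g_k\ge(1-o(1))\log|\beta(k)|$, but*

$$\liminf_kP(X(k)\in\Omega_{opt})=0 .$$

**Proof:** Use Section 5.1 with binary labels, $U_0(0,0)=0$, $U_0(1,0)=U_0(1,1)=1$, $U_0(0,1)=3$ and $F=\mathbf 1_{(1,0)}$.

In stage $q$, set $b=q$. The stage opens with a rest of at least $e^{3q}$ sweeps with $\sigma=0$. It ends with $\lceil qe^q\rceil$ sweeps in which $\sigma=2q$ at the updates of site 2 and $\sigma=0$ otherwise.

Throughout the stage, $g_k=q$ and $|\beta(k)|=O(q^2e^q)$. During the rest all finite depths are at most $3q$, so each rest contributes 1 to (3). Long enough rests also ensure $|\beta(k)|\le\varphi(k)$.

In the final sweeps, each update of site 1 moves $Y$ from 0 to 1 with probability at least $e^{-q}/2$. Any update moves it from 1 to 0 with probability at most $e^{-2q}$. At the end of the stage, therefore, $P(Y=0)\le e^{-q/2}+O(qe^{-q})$. **Q.E.D.**

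## 6 Conclusion

For logarithmically bounded monotone schedules with a margin, we have found the exact worst-case cooling condition in terms of the number and the depth of the wells. Its leading term is Hajek's. The lower order terms differ because several decreasing temperatures can together undo the progress made from one well to the next. In the worst case, the chain must cross all $r$ barriers between two such resets.

## Appendix A: Proof of the Convergence Theorems

The main estimate is the product bound of Lemma A.4. For a homogeneous reversible chain, a bound of this form is suggested by Miclo's description of absorption times through Dirichlet eigenvalues [10]. Our kernels change at each step, so we use energy estimates with varying weights, as in [11], and truncations in the manner of De Giorgi. Lemma A.1 adapts a standard estimate for products of orthogonal projections. Lemma A.5(ii) ends with the classical passage from weak to strong ergodicity used in [4].

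### A.1 Notation

The matrix $P_i$ is an orthogonal projection in $L^2(w_i)$. In particular, $w_i(x)P_i(x,y)=w_i(y)P_i(y,x)$.

A set is *recurrent* if the chain visits it almost surely from every starting time and configuration. The *variation* of an interval $[a,a']$ is

$$\sum_{i=a+1}^{a'}\|E_i-E_{i-1}\|_\infty\le\max_C\|V_C\|_\infty\,\big(|\beta(a')|-|\beta(a)|\big).$$

Suppose it is at most $v$, and write $E,w,H,d,\prec$ for the objects at time $a$. The *reversed chain* applies the same updates in the opposite order: $P^*_{k,j}=P_k\cdots P_{j+1}$.

By reversibility, the forward probability of a trajectory $x_j,\dots,x_k$ equals its reversed probability multiplied by

$$\frac{w_k(x_k)}{w_j(x_j)}\prod_{i=j+1}^k\frac{w_{i-1}(x_{i-1})}{w_i(x_{i-1})}.$$

Therefore, for $a\le j\le k\le a'$,

$$e^{-3v}w(y)P^*_{k,j}(y,x)\le w(x)P_{j,k}(x,y)\le e^{3v}w(y)P^*_{k,j}(y,x).\tag{7}$$

A union bound now gives, for either chain started from $x$ and run within $[a,a']$,

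$$P\big(E(X)\ge\lambda\text{ after one of the next }s\text{ steps}\big)\le ne^{3v}s\,e^{E(x)-\lambda}.\tag{8}$$

If $x$ is not the first configuration, let $\hat x$ be the first element of $\{y:H(x,y)\le E(x)+d(x)\}$. Any path from $\hat x$ to an earlier configuration must leave this set. Hence

$$\hat x\prec x,\qquad H(x,\hat x)\le E(x)+d(x),\qquad d(\hat x)>d(x).\tag{9}$$

### A.2 Five Lemmas

The first two lemmas do not use the monotonicity of the temperatures, so they also apply to the reversed chain.

**Lemma A.1** *Let $\nu_i$ be a positive multiple of $w_i$, and put $\|f\|_i^2=\sum_y\nu_i(y)f(y)^2$. Let $f_i\ge0$ satisfy $f_{i-1}\le P_if_i$, and put $D_i=\|f_i\|_i^2-\|f_{i-1}\|_i^2$. Then $D_i\ge0$. If $x$ and $y$ are joined by a path on which $\nu_i\ge\alpha>0$ for $j<i\le j+\kappa$, then*

$$\alpha\,(f_j(x)-f_j(y))^2\le K_0\sum_{i=j+1}^{j+\kappa}D_i,\qquad K_0=16\kappa^2n^2 .$$

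**Proof of Lemma A.1:** Since $P_i$ is an orthogonal projection and $0\le f_{i-1}\le P_if_i$,

$$D_i\ge\|f_i-P_if_i\|_i^2+\|P_if_i-f_{i-1}\|_i^2 .$$

Put $\xi=(\alpha^{-1}\sum_{i=j+1}^{j+\kappa}D_i)^{1/2}$. On the path, both differences are at most $\xi$ in absolute value. So $|P_if_i-f_j|\le2\kappa\xi$ there, for $j<i\le j+\kappa$.

Two consecutive points $z,z'$ of the path differ at a site that is updated at some such step $i$. For that step, $P_if_i(z)=P_if_i(z')$. Hence $|f_j(z)-f_j(z')|\le4\kappa\xi$. Summing along a self-avoiding subpath gives the result. **Q.E.D.**

**Lemma A.2** *Let $B\subset\Omega$, $x\notin B$ and $\nu_i=w_i/w_i(x)$. Suppose that*

$$\max_{j\le i\le k}\nu_i(\Omega\setminus B)+\sum_{i=j+1}^k\sum_{y\notin B}|\nu_i(y)-\nu_{i-1}(y)|\le\Gamma .$$

*There is $p>0$, depending only on $\Gamma$, such that the following hold given $X(j)=x$.*

*(i) With probability at least $p$, the chain visits $B$ during $[j,k]$ or $X(k)=x$.*

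*(ii) Suppose some path from $x$ to $B$ has $\nu_i\ge\alpha$ for all $i\in[j,k]$, and $\lfloor(k-j)/\kappa\rfloor\alpha\ge4K_0\Gamma$. Then the chain visits $B$ during $[j,k]$ with probability at least $p/2$.*

**Proof of Lemma A.2:** (i) Let $u_i(y)$ be the probability, given $X(i)=y$, of visiting $B$ during $[i,k]$ or ending at $x$. Then $u_i=1$ on $B$, $u_k(x)=1$, and $u_{i-1}\ge P_iu_i$. The form of the Gibbs update gives $P_i(x,B\cup\{x\})\ge1/\Gamma$. Hence $u_{i-1}(x)\ge u_i(x)/\Gamma$.

For $0<\delta\le1$, put

$$\Phi_i(\delta)=\sum_y\nu_i(y)\big(1-u_i(y)/\delta\big)_+ .$$

The terms with $y\in B$ vanish. By Jensen's inequality and $\nu_iP_i=\nu_i$,

$$\Phi_{i-1}(\delta)\le\Phi_i(\delta)+\sum_{y\notin B}|\nu_i(y)-\nu_{i-1}(y)| .$$

For $l\ge0$, let $\delta_l=(2\Gamma)^{-l}$. Let $i_l$ be the largest $i\in[j,k]$ with $u_i(x)\le\delta_l/2$, if there is one. Then $u_{i_l}(x)>\delta_{l+1}$, so these times strictly decrease with $l$.

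At time $i_l$, replacing $\delta_l$ by $\delta_{l+1}$ lowers the term of $x$ in $\Phi$ by at least $1/2$ and raises no other term. Consequently,

$$0\le\Phi_{i_l}(\delta_{l+1})\le\Gamma-(l+1)/2 .$$

So $i_l$ does not exist for $l=\lceil2\Gamma\rceil$. We may take $p=\delta_l/2$ for this $l$.

(ii) Let $f_i(y)$ be the probability of avoiding $B$ during $[i,k]$, given $X(i)=y$. It vanishes on $B$ and satisfies the hypothesis of Lemma A.1. Telescoping gives $\sum_iD_i\le\Gamma$. Applying Lemma A.1 to $\lfloor(k-j)/\kappa\rfloor$ disjoint sweeps, we find a time $i$ with $f_i(x)\le1/2$. Now apply (i) on $[j,i]$ and use the Markov property. **Q.E.D.**

**Lemma A.3** *Let $[a,a+\ell]$ have variation at most $v$. There are $c\in(0,1)$ and $\ell_0$, depending only on $n,\kappa,v$, with the following property. If $\ell\ge\ell_0$, there is an integer $t$ with $c\ell\le t\le\ell/(3n+1)$ such that, for $M=\{x:d(x)>\log t\}$ and all time intervals contained in $[a,a+\ell]$:*

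*(i) $P_{j,k}(m,m)\ge c$ for $m\in M$ and $0\le k-j\le3t$.*

*(ii) $P_{j,j+t}(x,M)\ge c$ for every $x$.*

*(iii) Let $\emptyset\ne G\subsetneq M$, and put $\chi(G)=\min\{H(m',m''):m'\in G,\ m''\in M\setminus G\}$. For each $j$, there is $m\in M\setminus G$ with*

$$P_{j,j+3t}(m,G)\ge c\,t\,e^{E(m)-\chi(G)} .$$

**Proof of Lemma A.3:**

*Choice of scale.* Lemma A.2 applies to each $x$ with $B=\{y:y\prec x\}$ and $\Gamma=ne^{2v}(1+2v)$. This holds on every subinterval and in both time directions. Let $p$ be the resulting constant, and put

$$K_1=ne^{3v},\qquad K_2=8\kappa K_0\Gamma e^{2v},\qquad K_3=e^v(1+v),$$

$$p_1=(p/2)^n,\qquad c_1=\frac{e^{-v}}{8\kappa K_0},\qquad\vartheta=\frac{c_1}{2nK_3}.$$

Fix an integer

$$Q\ge\max\Big\{3n+1,\ \kappa,\ \frac{6K_1}p,\ nK_2,\ \frac2\vartheta,\ \frac{2nK_1K_2}{\vartheta p_1}\Big\},$$

and let $\ell_0=Q^{3n+1}$.

The $n$ values $t=\lfloor\ell/Q^{3i}\rfloor$, $1\le i\le n$, are at least $Q$ and give disjoint intervals $[t/Q,tQ]$. Only $n-1$ configurations have finite depth. Choose $t$ so that no $e^{d(x)}$ lies in its interval. Then $e^{d(x)}>tQ$ on $M$, and $e^{d(x)}<t/Q$ off $M$.

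*Part (i).* By (8), the chain started at $m\in M$ reaches an earlier configuration within $3t$ steps with probability at most $3K_1/Q\le p/2$. Lemma A.2(i) therefore gives $P_{j,k}(m,m)\ge p/2$.

*Part (ii).* For $x\notin M$, apply Lemma A.2(ii) with $\alpha=e^{-2v}Q/t$. With probability at least $p/2$, the chain reaches an earlier configuration within $K_2t/Q$ steps. Iterating, it visits $M$ within $nK_2t/Q\le t$ steps with probability at least $p_1$. Together with (i), this proves (ii). Both arguments also hold for the reversed chain.

*Part (iii).* Write $\chi=\chi(G)=H(m',m'')$ with $m'\in G$ and $m''\in M\setminus G$. Call $x$ *heavy* if $w(x)\ge\vartheta te^{-\chi}$, which implies $E(x)<\chi$. Put

$$M_x=\{m\in M:H(x,m)<\chi\}.$$

By the definition of $\chi$, the set $M_x$ cannot meet both $G$ and $M\setminus G$.

By (8), a chain started at a heavy $x$ reaches the level $\chi$ within $nK_2t/Q$ steps with probability at most $p_1/2$. The argument for (ii) thus gives, for heavy $x$,

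$$P_{i,i+t}(x,M_x)\ge p_2,\qquad P^*_{i,i-t}(x,M_x)\ge p_2,\qquad p_2=p_1p/4.\tag{10}$$

Let $u_i=P_{i,j+3t}(\cdot,G)$, $J=[j+t,j+2t]$ and $\delta=p_2p/2$. By (i), $u_i\ge p/2$ on $G$ for $j\le i\le j+3t$. By (10), $u_i(x)\ge\delta$ whenever $i\in J$, $x$ is heavy and $M_x\subset G$.

The functions $f_i=(1-u_i/\delta)_+$ satisfy $f_{i-1}\le P_if_i$. For $i\in J$, they vanish on $G$ and at those heavy configurations. We distinguish two cases.

*Case 1: $f_i(m'')\le1/2$ for some $i\in J$.* Then (i) gives $u_j(m'')\ge p\delta/4$. The later of $m'$ and $m''$ for $\prec$ has depth greater than $\log t$, so $\chi\ge E(m'')+\log t$. Thus $m=m''$ satisfies (iii).

*Case 2: $f_i(m'')>1/2$ for all $i\in J$.* Apply Lemma A.1 with $\nu_i=w_i$ and $\alpha=e^{-v-\chi}$ to an optimal path from $m''$ to $m'$. Summing over $\lfloor t/\kappa\rfloor$ sweeps gives

$$c_1te^{-\chi}\le\sum_x\sum_{i=j+t+1}^{j+2t}w_i(x)\big(f_i(x)^2-f_{i-1}(x)^2\big)\le K_3\sum_xw(x)\operatorname*{osc}_{i\in J}f_i(x)^2 .$$

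For the second inequality, subtract $\min_{i\in J}f_i(x)^2$ and sum by parts, separately for each $x$.

The configurations that are not heavy contribute at most $c_1te^{-\chi}/2$ to the right side. Heavy ones with $M_x\subset G$ contribute nothing. Moreover,

$$\operatorname*{osc}_{i\in J}f_i(x)^2\le\max_{i\in J}\big(1-f_i(x)^2\big)\le\frac2\delta\max_{i\in J}u_i(x).$$

So there are a heavy $x$ with $M_x\subset M\setminus G$ and a time $i\in J$ such that

$$w(x)u_i(x)\ge\tfrac12\vartheta\delta\,te^{-\chi}.$$

By (10) and (7), some $m\in M_x$ satisfies $w(m)P_{i-t,i}(m,x)\ge e^{-3v}p_2w(x)/n$. Finally,

$$u_j(m)\ge P_{j,i-t}(m,m)\,P_{i-t,i}(m,x)\,u_i(x)\ge c\,te^{-\chi}/w(m)$$

for a suitable $c$. **Q.E.D.**

**Lemma A.4** *In the setting of Lemma A.3, with $\ell\ge\ell_0$, let $A$ be a nonempty initial segment for $\prec$. There is $c'>0$, depending only on $n,\kappa,v$, such that for every $x$,*

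$$P_{a,a+\ell}(x,A)\ge c'\prod_{y\notin A}\min\{1,\ell e^{-d(y)}\}.$$

**Proof of Lemma A.4:** Let $G_0=M\cap A$, which contains the first configuration. Put $s=|M\setminus A|$ and $j_l=a+\ell-3lt$.

For $l=1,\dots,s$, apply Lemma A.3(iii) to $G_{l-1}$ on $[j_l,j_{l-1}]$. Call the resulting configuration $m_l$, and put $G_l=G_{l-1}\cup\{m_l\}$ and $\chi_l=\chi(G_{l-1})$.

The number $cte^{E(m_l)-\chi_l}$ is a lower bound for a probability, so it is at most 1. Using Lemma A.3(i) on $G_{l-1}$, we obtain

$$P_{j_l,j_{l-1}}(m,G_{l-1})\ge c^2te^{E(m_l)-\chi_l}\qquad\text{for all }m\in G_l .$$

Since $G_s=M$, Lemma A.3(ii) on $[j_s-t,j_s]$ gives

$$P_{a,a+\ell}(x,A)\ge c^{2s+1}\prod_{l=1}^ste^{E(m_l)-\chi_l}.$$

As $t\ge c\ell$, it remains to show that

$$\sum_{l=1}^s\chi_l\le\sum_{m\in M\setminus A}\big(E(m)+d(m)\big).\tag{11}$$

Fix a real $\lambda$. Call $m,m'\in M$ equivalent if $m=m'$ or $H(m,m')\le\lambda$. If $\chi_l>\lambda$, the class of $m_l$ is disjoint from $G_{l-1}$. The classes obtained in this way are therefore distinct, and they are disjoint from $A$.

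The first element $m$ of such a class satisfies $E(m)+d(m)>\lambda$. Otherwise, by (9), $\hat m$ would be an earlier element of the same class. Hence

$$\#\{l:\chi_l>\lambda\}\le\#\{m\in M\setminus A:E(m)+d(m)>\lambda\}.$$

This holds for every $\lambda$, and both lists have $s$ entries. Sorting them gives (11) term by term. **Q.E.D.**

**Lemma A.5** *Assume the margin condition.*

*(i) If $\Omega_{opt}$ is recurrent, the annealing converges.*

*(ii) If each $E_k$ is constant on $\Omega_{opt}$ and $\{x^*\}$ is recurrent, the law of $X(k)$ tends to $\pi_0$.*

**Proof of Lemma A.5:** Let $\nu_k=w_k/\min_{\Omega_{opt}}w_k$. Then $\nu_k\ge1$ on $\Omega_{opt}$, and $\nu_k=\gamma_k$ elsewhere.

(i) Let $\mu_k$ be the law of the chain started in $\Omega_{opt}$ at time $j$. Put $e_k=\sum_y(\mu_k(y)-\nu_k(y))_+$. Only non-optimal $y$ contribute, and $e_j=0$. Since $\mu_k-\nu_k=(\mu_{k-1}-\nu_k)P_k$,

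$$e_k\le e_{k-1}+\sum_{y\notin\Omega_{opt}}|\gamma_k(y)-\gamma_{k-1}(y)| .$$

Therefore

$$\mu_k(\Omega\setminus\Omega_{opt})\le\sum_{y\notin\Omega_{opt}}\Big(\gamma_k(y)+\sum_{i>j}|\gamma_i(y)-\gamma_{i-1}(y)|\Big).$$

For an arbitrary start, apply this bound at the first visit to $\Omega_{opt}$ after time $j$. Let $k\to\infty$, and then $j\to\infty$.

(ii) Lemma A.2(i) applies to $x^*$ and $B=\emptyset$, with one $\Gamma$ for all intervals. So $P_{j,k}(x^*,x^*)\ge p$ for all $j\le k$. By recurrence, for each $j$ there is $k$ with $P_{j,k}(x,x^*)\ge p/2$ for all $x$. Each such interval contracts total variation distance by a factor $1-p/2$.

Now let $\mu_k$ be the law of $X(k)$ from any start. For $j\ge1$,

$$\|\mu_k-\pi_k\|\le\|(\mu_j-\pi_j)P_{j,k}\|+\sum_{i>j}\|\pi_i-\pi_{i-1}\| .$$

The first term tends to 0 as $k\to\infty$. By the margin condition, the series is finite and $\pi_k$ tends to the uniform law $\pi_0$. Letting $j\to\infty$ completes the proof. **Q.E.D.**

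### A.3 Proof of the Theorems

Let $A=\Omega_{opt}$ for Theorems 3.1 and 3.2(a), and $A=\{x^*\}$ for Theorem 3.3. By the margin condition, $A$ is an initial segment of $\prec_k$ for all large $k$.

By Lemma A.5, it suffices to prove that $A$ is recurrent. For this, we find non-overlapping time intervals and lower bounds on the probability of visiting $A$ in each of them. The bounds must be uniform in the starting configuration and have an infinite sum. The two proofs below treat both choices of $A$, so they also prove Theorem 3.3.

**Proof of Theorem 3.1:** The intervals $[a_j,a_j+\ell_j]$ have uniformly bounded variation, and $\ell_j\ge\ell_0$ for large $j$. Lemma A.4 and (3) give the required bounds. **Q.E.D.**

**Proof of Theorem 3.2(a):** We use (4) in the form (5). Below, $q$ is large, and $c$ denotes positive constants independent of $q$.

The interval $[k_{q-1},k_q]$ consists of $2^{q-1}$ blocks $[k,2k]$ with $k$ a power of 2. By condition 2, its variation is at most $K2^q$ for a constant $K$. Call a block *good* if its variation is at most $16K$. At least half of the blocks are good, and Lemmas A.3 and A.4 apply to them with fixed constants. By condition 3, at the start $k$ of each block,

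$$ke^{-d_k(x)}\ge e^{-\psi_q}\qquad\text{for every well }x\notin A.\tag{12}$$

Suppose that $\psi_q\le q/(2r)$ for infinitely many $q$. For each such $q$, Lemma A.4 on the good blocks gives a total of at least $c2^qe^{-q/2}$, and we are done. So assume that $\psi_q>q/(2r)$ for all large $q$.

Put $\rho=q/(4r)$ and $L=\lfloor\eta q\rfloor$. Here $\eta\in(0,1)$ is a constant so small that

$$v':=8KL\le\rho/20,\qquad L\log2\le\rho/2 .$$

Group the blocks into disjoint *windows* of $L$ consecutive blocks, discarding any remainder. There are at least $2^{q-2}/L$ windows, and at least $2^{q-3}/L$ of them have variation at most $v'$. Each of the latter contains at least $L/2$ good blocks. We claim that in each such window, from any configuration,

$$P(\text{the chain visits }A\text{ during the window})\ge c\,q^re^{-r\psi_q}.\tag{13}$$

Summing (13) over these windows gives $c2^qq^{r-1}e^{-r\psi_q}$. By (5), the claim therefore proves the theorem.

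Fix such a window. Let $a$ be the start of its first good block, and $a'$ the end of the window. Write $E,H,d,\prec$ for the objects at time $a$. Note that $\log a'\le\log a+\rho/2$.

*Case 1: fewer than $r$ wells outside $A$ have depth at least $\log a+\rho$.* By (12), Lemma A.4 on the first good block gives the lower bound

$$c\,e^{-\rho-(r-1)\psi_q}\ge c\,e^{q/(4r)}e^{-r\psi_q},$$

which implies (13).

*Case 2: there are $r$ such wells $m_1,\dots,m_r$.* Define

$$W_i=\{y:H(m_i,y)<E(m_i)+\log a'+\rho/2\}.$$

Since $d(m_i)\ge\log a'+\rho/2$, these sets are pairwise disjoint and do not meet $A$. Call $y\in W_i$ *low* if $E(y)\le E(m_i)+2v'$.

Every neighbor of $W_i$ outside $W_i$ has energy at least $E(m_i)+\log a'+\rho/2$. So by (8), a chain started at a low point of $W_i$, at any time in $[a,a']$, leaves $W_i$ by time $a'$ with probability at most

$$ne^{5v'-\rho/2}\le ne^{-\rho/4}=o(1).\tag{14}$$

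Consider a good block starting at time $k$. Let $t$ and $M^k$ be given by Lemma A.3 for this block. Let $m_i^k$ be the first element of $W_i$ for $\prec_k$. It is low, and

$$d_k(m_i^k)\ge\log a'+\rho/2-2v'>\log t .$$

There are at most $r$ wells outside $A$, so $M^k\setminus A=\{m_1^k,\dots,m_r^k\}$. Combining Lemma A.3(ii) with (14) gives the following.

> (∗) From a low point of $W_i$ at any time in $[a,k]$, with probability at least $c$, the chain stays in $W_i$ up to time $k+t$ and $X(k+t)=m_i^k$.

Split the good blocks after the first into $r$ consecutive groups, each of at least $L/(4r)$ blocks. We treat the groups from last to first and prove the following by induction on $l$. There is a set $I$ of $l$ indices such that, from any low point of $W_i$ with $i\in I$, at any time between $a$ and the start of the last $l$ groups, the chain visits $A$ by time $a'$ with probability at least

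$$\delta_l=(cLe^{-\psi_q})^l .$$

The case $l=0$ is vacuous. Since $cLe^{-\psi_q}\le1$, indices already in $I$ remain valid at the next step. It is therefore enough to find one new index.

Let $l<r$, and take a block of the preceding group, starting at time $k$. Put

$$G=(M^k\cap A)\cup\{m_i^k:i\in I\}.$$

Let $m$ be the first element of $M^k\setminus G$ for $\prec_k$. By (9), applied at time $k$, we have $\hat m\in G$, so $\chi(G)\le E_k(m)+d_k(m)$. Lemma A.3(iii) and (12) now give an index $i\notin I$ with

$$P_{k+t,k+4t}(m_i^k,G)\ge c\,te^{-d_k(m)}\ge c\,e^{-\psi_q}.$$

One index $i$ occurs in this way for at least $L/(4r^2)$ blocks of the group.

Start from a low point of this $W_i$, no later than the start of the group. For each of those blocks, consider the event that the chain stays in $W_i$ up to time $k+t$ and that $X(k+4t)\in G$. By (∗), each event has probability at least $ce^{-\psi_q}$. The events are disjoint, because each $G$ is disjoint from $W_i$.

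On each event, the chain at time $k+4t$ is either in $A$ or at a low point covered by the induction hypothesis. So it visits $A$ by time $a'$ with total probability at least $cLe^{-\psi_q}\delta_l$. This completes the induction.

Finally, Lemma A.3(ii) in the first good block takes any configuration into $A\cup\{m_1,\dots,m_r\}$ with probability at least $c$. The probability in (13) is therefore at least $c\delta_r$. Since $L$ is of order $q$, this proves (13). **Q.E.D.**
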